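# Secant methods for nonsmooth scalar equations with degenerate zeros

Claude

*Autonomous unpublished manuscript*

**Summary.** Potra, Qi and Sun proved that the secant method converges superlinearly at a zero of a semismooth function of one variable when both lateral derivatives are nonzero. We weaken this assumption in two ways. The classical method is shown to converge R-superlinearly under a relative form of semismoothness, provided that $F$ changes sign and has comparable size on the two sides of the zero. The lateral derivatives may vanish, be infinite or fail to exist. We then give a modified method, which starts from an enclosure of a zero at which $F$ changes sign or $|F|$ is strictly unimodal. It converges R-superlinearly under a weak regularity condition on only one side. The condition allows one nonzero lateral derivative, arbitrary real multiplicities, and flat zeros such as that of $\exp(-1/x^2)$. If $|F|=At^p(1+O(t))$ at distance $t$ from the zero on one side, the efficiency index is at least $1.618\ldots$ for rational $p$ and at least $1.4655\ldots$ for every real $p>0$. The side and the exponent need not be known. No deterministic method based on function values can guarantee a larger index on either class.

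## 1. Introduction

The secant method needs one new function value per step, and at a simple zero of a smooth function its order is $(1+\sqrt5)/2$. Potra, Qi and Sun [15] showed that superlinear convergence survives at a kink. Let $F$ be semismooth at a zero $x^*$, with nonzero lateral derivatives $d^-$ and $d^+$. For suitable starting points the method is 3-step Q-superlinearly convergent if $d^-d^+>0$, and 2-step Q-superlinearly convergent if $d^-d^+<0$. For strongly semismooth $F$ they obtained the efficiency indices $\sqrt[3]2$ and $\sqrt2$ in these two cases, and $\sqrt2$ for a modification related to Steffensen's method. Amat and Busquier [3] proposed another modification. Li, Sun and Yuan [11] proved the R-order $(1+\sqrt5)/2$ for strongly semismooth $F$ with $d^-=d^+\ne0$. As far as we know, the published superlinear results for secant methods on semismooth scalar equations all require two nonzero lateral derivatives.

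Degenerate zeros have been studied mainly for smooth functions. At a multiple zero the secant method converges only linearly [7]. King [9] restored the order $1.618\ldots$ with two values per step, which gives the efficiency index $1.272\ldots$, and Pollock [14] obtained superlinear convergence by using derivatives. For the class of $C^\infty$ functions with zeros of infinite multiplicity, Sikorski and Trojan [19] showed that bisection is nearly optimal.

In section three we extend the superlinear convergence of the classical method, in the case of a sign change, to functions such as $x/\log(1/|x|)$ and $x\log(1/|x|)$, and to some Lipschitz functions without lateral derivatives. What is needed is a relative form of semismoothness and comparable size of $F$ on the two sides. The starting points are arbitrary distinct points near $x^*$.

Section four contains the main result, Theorem 4.5. We assume that an enclosure of $x^*$ is given, and that $F$ changes sign only at $x^*$ or that $|F|$ is strictly unimodal. One modified secant method then has all of the following properties.

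- It converges R-superlinearly if one side of $x^*$ is admissible in the sense of Definition 2.1. One finite nonzero lateral derivative is enough. So is continuity together with definability in $\mathbb R_{\rm an,exp}$, which allows zeros of infinite multiplicity.
- If $|F|=At^p(1+O(t^\gamma))$ on one side, with $p>0$ and $0<\gamma\le1$, its efficiency index is at least the root $\lambda>1$ of $\lambda^3=\lambda^2+\gamma$.
- If in addition $p$ is rational, the index is at least the root $\lambda>1$ of $\lambda^2=\lambda+\gamma$.

The method is not told the side, $p$ or $\gamma$. For $\gamma=1$ the two indices are $1.4655\ldots$ and $1.618\ldots$. Both exceed the indices of [15], and the second applies to strongly semismooth functions with just one nonzero lateral derivative.

In section five we prove that both indices are optimal among deterministic methods. We also show that if both lateral derivatives vanish, strong semismoothness alone does not allow superlinear convergence to be guaranteed.

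Several ingredients have precedents. Passing from $F$ to $|F|^{1/p}$ is a classical device, and a power law is fitted to three points in [20]. Interpolation is combined with enclosures in [2], predicted subintervals are tested in [1], and the interpolation point is deliberately displaced in [13]. Trying a growing list of procedures is in the spirit of universal search [10]. Limits on the order attainable at simple zeros of smooth functions go back to [17, 5].

## 2. Some properties of degenerate zeros

Throughout, $x^*$ is an isolated zero of a real function $F$ of one variable, and arithmetic is exact. We write
$$\delta F(u,v)=\frac{F(u)-F(v)}{u-v},\qquad f_\sigma(t)=|F(x^*+\sigma t)|,\quad \sigma=\pm1,\ t>0,$$
and we call $\sigma$ a *side*. The $j$-fold iterate of the natural logarithm is denoted by $\log^{[j]}$.

Let $\rho_N$ be the error, or an error bound, after $N$ function evaluations. Convergence is R-superlinear if $\rho_N^{1/N}\to0$. The *efficiency index*, or R-order per evaluation, is $\liminf_N(\log(1/\rho_N))^{1/N}$.

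A function that is Lipschitz near $x^*$ is semismooth at $x^*$ if and only if there are numbers $d^\pm$ with
$$F'(x^*\pm t)=d^\pm+o(1)\qquad(t\downarrow0)\tag{2.1}$$
outside a null set. It is strongly semismooth if and only if $o(1)$ can be replaced by $O(t)$. This follows from [16, Theorem 2.3], the definition of strong semismoothness, and the fact that null sets may be ignored in forming generalized gradients [6, Theorem 2.5.1].

**Definition 2.1** (a) The side $\sigma$ is *of type* $(p,\gamma)$, where $p>0$ and $0<\gamma\le1$, if for some $A>0$
$$f_\sigma(t)=At^p(1+O(t^\gamma))\qquad(t\downarrow0).$$

(b) The side $\sigma$ is *admissible* if $f_\sigma(t)\to0$ as $t\downarrow 0$, and there are an integer $j\ge1$ and a positive function $a$ such that $\Phi=\log^{[j]}(1/f_\sigma)$ satisfies
$$\frac{\Phi(t)-\Phi(\mu t)}{a(t)}\to\log\mu\qquad(t\downarrow0),\tag{2.2}$$
uniformly for $\mu$ in compact subsets of $(0,\infty)$.

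Condition (2.2) is that of de Haan's class $\Pi$; see [4, Chapter 3]. By (2.1), if $F$ is strongly semismooth at $x^*$, a side with nonzero lateral derivative is of type $(1,1)$.

By a Hardy field we mean a field of germs at $0+$ of differentiable functions that contains the germ $t$ and is closed under differentiation. Each of its elements has eventually constant sign and has a limit in $[-\infty,\infty]$. Every Hardy field can be enlarged to contain the logarithms of its positive elements [18].

**Lemma 2.2** *The side $\sigma$ is admissible in each of the following cases.*

*(i) For some $p>0$ we have $f_\sigma(\mu t)/f_\sigma(t)\to\mu^p$ as $t\downarrow0$, locally uniformly in $\mu>0$. This includes sides of type $(p,\gamma)$ and sides with a finite nonzero lateral derivative.*

*(ii) The germ of $f_\sigma$ lies in a Hardy field, $f_\sigma(t)\to0$, and $\log^{[i]}(1/f_\sigma(t))\le1/t$ for some $i\ge1$ and all small $t$.*

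*Proof.* In case (i), $f_\sigma$ is bounded on $[t_0/2,t_0]$ for small $t_0$, and $f_\sigma(t/2)\le2^{-p/2}f_\sigma(t)$ for small $t$. Hence $f_\sigma\to0$, and (2.2) holds with $j=1$ and $a=p$.

In case (ii) take $j=i+1$. Then $\Phi$ lies in a Hardy field, $\Phi(t)\to\infty$, and $\Phi(t)\le\log(1/t)$. Thus $a(t)=-t\Phi'(t)$ is positive for small $t$, and $ta'(t)/a(t)$ has a limit $\beta\in[-\infty,\infty]$. If $\beta>0$, then $a(t)=O(t^\varepsilon)$ for some $\varepsilon>0$, so $\Phi$ is bounded. If $\beta<0$, then $a(t)\ge t^{-\varepsilon}$ for some $\varepsilon>0$ and all small $t$, so $\Phi$ grows at least like a power of $1/t$. Both are impossible, and therefore $\beta=0$. It follows that $a(\nu t)/a(t)\to1$ locally uniformly in $\nu$. Now (2.2) follows from
$$\Phi(t)-\Phi(\mu t)=\int_1^\mu a(\nu t)\,\frac{d\nu}{\nu}.\qquad\square$$

## 3. The classical secant method

The classical method is
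$$x^{k+1}=S(x^{k-1},x^k),\qquad S(u,v)=v-\frac{F(v)}{\delta F(u,v)}.\tag{3.1}$$
Put $q(x)=F(x)/(x-x^*)$. We call $F$ *relatively semismooth* at $x^*$ if
$$\frac{\delta F(u,v)}{q(v)}\to1\quad\text{as }u,v\to x^*\text{ with }u\ne v,\quad\frac12\le\frac{u-x^*}{v-x^*}\le2.\tag{3.2}$$
We also assume that, for some $K\ge1$ and all small $t>0$,
$$K^{-1}\le q(x^*+t)/q(x^*-t)\le K.\tag{3.3}$$

By (2.1), both conditions hold under the assumptions of [15, Theorem 3.2]. More generally, (3.2) holds if $F$ is locally Lipschitz away from $x^*$ and $F'(x)/q(x)\to1$ outside a null set. Indeed, in that case $(\log|q|)'=o(1/|x-x^*|)$, so $F'=(1+o(1))q(v)$ almost everywhere between $u$ and $v$.

For example, with $\ell=\log(1/|x|)$, the functions
$$x/\ell,\qquad x\ell,\qquad x(2+\sin\log\ell)$$
satisfy (3.2) and (3.3) at $0$, also after multiplication by different positive constants on the two sides. Their lateral derivatives are respectively zero, infinite and nonexistent.

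**Theorem 3.1** *Suppose that (3.2) and (3.3) hold. Then there is a neighborhood $\mathcal U$ of $x^*$ such that, for any distinct $x^{-1},x^0\in\mathcal U$, the iteration (3.1) is well defined and stays in $\mathcal U$. It either reaches $x^*$ or converges to $x^*$ R-superlinearly, with*
$$|x^{k+3}-x^*|=o\big(\max\{|x^k-x^*|,|x^{k-1}-x^*|\}\big).$$
*If $q$ has finite nonzero limits from both sides, the maximum can be replaced by $|x^k-x^*|$, as in [15].*

*Proof.* Let $x^*=0$. By (3.2), $F(u)/F(v)=u/v+o(1)$ uniformly for $1/2\le u/v\le2$. Hence $q$ has constant sign on each side near $0$. By (3.3) the signs agree, and we may assume $q>0$. Then (3.2) shows that $F$ is strictly increasing near $0$.

We have
$$F(u)/F(v)\to\mu\quad\text{whenever }u,v\to0,\ u/v\to\mu\in[0,\infty).\tag{3.4}$$
For $\mu>0$ this follows by applying the preceding estimate finitely many times. For $\mu=0$ and fixed $\varepsilon>0$, monotonicity and (3.3) give $|F(u)|\le K|F(\varepsilon v)|$ eventually, so $\limsup|F(u)/F(v)|\le K\varepsilon$.

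The function $S$ is symmetric, and
$$\frac{S(u,v)}v=\frac{u/v-F(u)/F(v)}{1-F(u)/F(v)}=1-\frac{q(v)}{\delta F(u,v)}.$$
Using (3.4) for $\mu<1$ and (3.2) for $\mu=1$, we get
$$S(u,v)=o(v)\quad\text{whenever }u,v\to0,\ u\neq v,\ u/v\to\mu\in[0,1].\tag{3.5}$$

If $uv\le0$, then $S(u,v)$ lies between $u$ and $v$. Together with (3.5) and compactness of $[0,1]$, this shows that $|S(u,v)|\le\max\{|u|,|v|\}$ on a small interval $\mathcal U$ centered at $0$. Also $x^{k+1}\ne x^k$ unless $x^k=0$. So the iteration is well defined, and $R_k=\max\{|x^k|,|x^{k-1}|\}$ is nonincreasing. If an iterate is $0$, we set all later ones to $0$.

We claim that $x^3=o(R_0)$ as $R_0\to0$, uniformly in the starting pair. Otherwise there is a sequence of starting pairs with $R=R_0\to0$ along which
$$x^j/R\to y^j\quad(-1\le j\le3),\qquad y^3\ne0,\qquad q(R)/q(-R)\to\kappa\in[K^{-1},K].$$
Replacing $F(x)$ by $-F(-x)$ if necessary, we may assume $\kappa\ge1$. There are two cases for each $j$.

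(i) $y^{j-1}y^j\ge0$. Then $y^{j+1}=0$. This follows from the bound on $S$ if both numbers vanish, and from (3.5) otherwise.

(ii) $\{y^{j-1},y^j\}=\{\alpha,-\beta\}$ with $\alpha,\beta>0$. By (3.4) the corresponding values of $F$, divided by $Rq(-R)$, tend to $\kappa\alpha$ and $-\beta$. Hence
$$y^{j+1}=-\frac{\alpha\beta(\kappa-1)}{\kappa\alpha+\beta}\le0.$$

Thus $y^1\le0$ and $y^2\le0$, and case (i) gives $y^3=0$, a contradiction.

Applying the claim to every consecutive pair, we obtain
$$|x^{k+3}|\le\omega(R_k)R_k,\qquad R_{k+4}\le\omega(R_k)R_k,$$
where $\omega$ is nondecreasing and $\omega(0+)=0$. We shrink $\mathcal U$ so that $\omega(R_0)\le1/2$. Then $R_k\to0$, and the convergence is R-superlinear.

Finally, suppose that $q$ has one-sided limits, say $0<d^-\le d^+<\infty$. Every divided difference near $0$ is an average of values of $q$ or of divided differences as in (3.2). Hence it lies in $[d^--o(1),d^++o(1)]$. Therefore $x^{k+1}=x^k\big(1-q(x^k)/\delta F(x^{k-1},x^k)\big)$ satisfies $x^{k+1}=O(|x^k|)$ and $x^{k+1}\le o(|x^k|)$. Repeat the limit argument with $R=|x^k|$ and with $y^j$ a limit of $x^{k+j}/R$, $0\le j\le3$. Then $y^1\le0$, and cases (i) and (ii) give $y^2\le0$ and $y^3=0$. □

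## 4. A modified secant method

Condition (3.2) fails on a side of type $(p,\gamma)$ with $p\ne1$. To treat such zeros we modify the method. We assume that one of the following holds, and that we know which.

(A) $F(x)(x-x^*)$ is positive for all $x\ne x^*$, or negative for all $x\ne x^*$.

(B) $|F|$ is strictly decreasing on $(-\infty,x^*]$ and strictly increasing on $[x^*,\infty)$.

It suffices to know this on an interval $[\alpha,\beta]$ with $x^*$ in its interior. We then redefine $F(x)$ as $F(\beta)(1+x-\beta)$ for $x>\beta$ and as $F(\alpha)(1+\alpha-x)$ for $x<\alpha$. Under the assumptions of Theorems 3.2 and 3.3 of [15], (2.1) shows that (B) holds on a small interval. We stop if a zero value of $F$ is met, and we disregard this case below.

An *enclosure* is a pair $(c,r)$ with $|c-x^*|\le r$. We say that a pair $(c,r)$ *passes the test* if
$$F(c-r)F(c+r)\le0\quad\text{in case (A)},$$
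$$|F(c-r)|\ge|F(c-r/2)|\ \text{ and }\ |F(c+r)|\ge|F(c+r/2)|\quad\text{in case (B)}.$$
The test uses at most four evaluations. A pair that passes is an enclosure, and every pair with $|c-x^*|\le r/2$ passes. If $(c,r)$ is an enclosure, one of the pairs $(c+ir/4,r/2)$, $i=\pm1,\pm3$, therefore passes. Selecting the first that does is called *halving*. It costs at most 16 evaluations.

We use two kinds of *predictors*. Each estimates $x^*$ from points $z_1,z_2,z_3$ that are meant to approach $x^*$ from a given side $\sigma$. The predictor $P_p$ is the secant step for $|F|^{1/p}$:
$$P_p=z_3-\frac{|F(z_3)|^{1/p}}{\delta(|F|^{1/p})(z_2,z_3)}.$$

The predictor $Q_j$ is the point $\xi$ on the far side of $z_3$ for which the three points $(\log|z_i-\xi|,\Phi_i)$ are collinear, where $\Phi_i=\log^{[j]}(1/|F(z_i)|)$. Explicitly, suppose that $\alpha=\sigma(z_1-z_2)$ and $\beta=\sigma(z_2-z_3)$ are positive. Then $Q_j=z_3-\sigma d$, where $d>0$ solves
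$$\Lambda(d):=\frac{\log(1+\beta/d)}{\log(1+\alpha/(\beta+d))}=\theta:=\frac{\Phi_3-\Phi_2}{\Phi_2-\Phi_1}.\tag{4.1}$$
We shall see that $\Lambda$ is strictly decreasing, so there is at most one solution. Solving (4.1) requires no further values of $F$. A predictor is undefined if any of these operations is impossible.

**Lemma 4.1** *Let $z_i=x^*+\sigma t_i$ with $t_1\ge2t_2\ge4t_3>0$.*

*(i) If the side $\sigma$ is of type $(p,\gamma)$, there are $C,\varepsilon>0$ such that, whenever $t_1^\gamma\log(t_2/t_3)\le\varepsilon$, both $P_p$ and $Q_1$ are defined and*
$$|P_p-x^*|\le Ct_3t_2^\gamma,\qquad|Q_1-x^*|\le Ct_3t_1^\gamma\log(t_2/t_3).$$

*(ii) If the side $\sigma$ is admissible, with $j$ as in (2.2), and $t_3\to0$ with $t_1\le33t_3$, then $Q_j$ is eventually defined and $Q_j-x^*=o(t_3)$.*

*Proof.* In (i), $t_1$ is small when $\varepsilon$ is small. Write $|F(z_i)|^{1/p}=A^{1/p}t_i(1+\varepsilon_i)$ with $\varepsilon_i=O(t_i^\gamma)$. Then
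$$P_p-x^*=\sigma\,\frac{t_2t_3(\varepsilon_2-\varepsilon_3)}{t_2(1+\varepsilon_2)-t_3(1+\varepsilon_3)},$$
and the denominator is at least $t_2/4$. This proves the estimate for $P_p$.

For $Q_j$, write $\Lambda=\Lambda_1/\Lambda_2$ with
$$\Lambda_1(d)=(\beta+d)\log(1+\beta/d),\qquad\Lambda_2(d)=\int_\beta^{\alpha+\beta}\frac{\beta+d}{s+d}\,ds.$$
The function $\Lambda_2$ is increasing. With $y=\beta/d$ we therefore have
$$-\frac{d\,\Lambda'(d)}{\Lambda(d)}\ge-\frac{d\,\Lambda_1'(d)}{\Lambda_1(d)}=\frac{y-\log(1+y)}{(1+y)\log(1+y)}>0.\tag{4.2}$$

Put $L=\log(t_2/t_3)$. For $t_3/2\le d\le2t_3$ we have $y\ge1/2$ and $\log(1+y)\le2L$. The function $(y-\log(1+y))/(1+y)$ is increasing and exceeds $1/16$ at $y=1/2$. So the quantities in (4.2) are at least $1/(32L)$ on this interval.

Suppose that $\theta>0$ and that $\eta=|\log(\theta/\Lambda(t_3))|$ satisfies $\eta L\le1/50$. Then (4.1) has a solution with $|\log(d/t_3)|\le32\eta L$, and hence
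$$|Q_j-x^*|=|d-t_3|\le64\eta Lt_3.\tag{4.3}$$

It remains to estimate $\eta$. We have $\Lambda(t_3)=\log(t_2/t_3)/\log(t_1/t_2)$, and both logarithms are at least $\log2$. In (i), with $j=1$,
$$\Phi_3-\Phi_2=p\log(t_2/t_3)+O(t_1^\gamma),\qquad\Phi_2-\Phi_1=p\log(t_1/t_2)+O(t_1^\gamma),$$
so $\eta=O(t_1^\gamma)$. In (ii), (2.2) gives
$$\Phi_3-\Phi_2=a(t_3)(\log(t_2/t_3)+o(1)),\qquad\Phi_2-\Phi_1=a(t_3)(\log(t_1/t_2)+o(1)),$$
so $\eta\to0$, while $L\le\log33$. Both assertions now follow from (4.3). □

The next procedure displaces each prediction so as to stay on the chosen side.

**Algorithm 4.2** *(A one-sided run)*

*Step 1.* Given an enclosure $(c,r)$, a side $\sigma$, a predictor $P$ and radii $w_1,\dots,w_m$, set
$$z_{-2}=c+32\sigma r,\qquad z_{-1}=c+8\sigma r,\qquad z_0=c+2\sigma r.$$

*Step 2.* For $i=1,\dots,m$ set
$$\xi_i=P(z_{i-3},z_{i-2},z_{i-1}),\qquad z_i=\xi_i+2\sigma w_i.$$

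*Step 3.* The run *succeeds*, and returns $(\xi_m,w_m)$, if all $\xi_i$ are defined and $(\xi_m,w_m)$ passes the test. Otherwise it *fails*.

A run uses at most $m+6$ evaluations. A *long run* with parameter $\lambda\in(1,2]$ has $w_i=r^{\lambda^i}$. A *short run* with parameter $\nu\in\mathbb N$ has $m=1$ and $w_1=2^{-\nu}r$.

For $n=2,3$, let $\tau_n(\gamma)\in(1,2)$ be the root of
$$\lambda^n=\lambda^{n-1}+\gamma.$$
Thus $\tau_2(1)=(1+\sqrt5)/2$ and $\tau_3(1)=1.4655\ldots$

**Lemma 4.3** *(i) Let the side $\sigma$ be of type $(p,\gamma)$, and let $(P,n)$ be $(P_p,2)$ or $(Q_1,3)$. Fix $1<\lambda_1<\lambda_2<\tau_n(\gamma)$. If $r$ is sufficiently small, every long run on this side with predictor $P$ and $\lambda\in[\lambda_1,\lambda_2]$ succeeds, whatever its length.*

*(ii) Let the side $\sigma$ be admissible, with $j$ as in (2.2), and fix $\nu$. If $r$ is sufficiently small, the short run on this side with predictor $Q_j$ and parameter $\nu$ succeeds.*

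*Proof.* Put $t_l=\sigma(z_l-x^*)$. Then
$$t_{-2}\in[31r,33r],\qquad t_{-1}\in[7r,9r],\qquad t_0\in[r,3r].$$
Lemma 4.1(ii) gives $\xi_1-x^*=o(r)$ in case (ii), which proves that case.

For (i), put $w_l=r^{\lambda^l}$ for all integers $l$. We prove by induction on $i\ge1$ that $\xi_i$ is defined and $|\xi_i-x^*|\le w_i/2$. Assume this for the indices below $i$. Then $w_l\le t_l\le3w_l$ for $0\le l<i$, and $t_l\le33w_l$ for $l=-1,-2$. For $1\le l<i$ and small $r$ we have
$$t_{l-1}/t_l\ge r^{1-\lambda_1}/3\ge2.$$
The same lower bound $2$ holds for $l=-1,0$, and all these $t_l$ are at most $1$.

Let $w=w_{i-1}\le r$. Then $\log(t_{i-2}/t_{i-1})\le\log(1/w)$ and $t_{i-3}\le33w^{1/4}$. Hence Lemma 4.1(i) applies for small $r$, and gives
$$|\xi_i-x^*|\le C'w^{1+\gamma\lambda^{1-n}}\log(1/w)\le C'w^b\log(1/w)\,w_i,$$
where $b=1+\gamma\lambda_2^{1-n}-\lambda_2$. Since $\lambda_2<\tau_n(\gamma)$, we have $b>0$. The constant $C'$ does not depend on $i$, $m$ or $\lambda$. For small $r$ the right side is at most $w_i/2$. This completes the induction, and $(\xi_m,w_m)$ passes the test. □

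If the side and its type are known, one unending long run is already a local method with one evaluation per step and Q-order $\lambda$. We now remove the need for this knowledge.

Let $p_1,p_2,\dots$ enumerate the positive rationals. For $s\ge1$, the list $\mathcal L_s$ contains the following runs, each for both sides.

- First come the long runs of length $m=s$ with predictors $P_{p_1},\dots,P_{p_s},Q_1$ and $\lambda\in\{1+1/s,1+2/s,\dots,2\}$, in order of decreasing $\lambda$.
- Then come the short runs with predictors $Q_1,\dots,Q_s$ and $\nu\in\{1,\dots,s\}$, in order of decreasing $\nu$.

Ties are ordered in any fixed way. The list has at most $6s^2$ entries.

**Algorithm 4.4** *(A modified secant method)*

*Step 1.* Given an enclosure, halve it until its radius is at most $1/2$. Call the result $(c_1,r_1)$ and set $k:=1$.

*Step 2.* Let $s=\lfloor k^{1/5}\rfloor$. If $k=s^5$, place a pointer at the first entry of $\mathcal L_s$.

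*Step 3.* If the pointer is past the end of the list, obtain $(c_{k+1},r_{k+1})$ by halving. Otherwise perform the indicated run from $(c_k,r_k)$. If it succeeds, let $(c_{k+1},r_{k+1})$ be the pair it returns. If it fails, obtain $(c_{k+1},r_{k+1})$ by halving and advance the pointer by one entry.

*Step 4.* Set $k:=k+1$ and go to Step 2.

**Theorem 4.5** *Suppose that (A) or (B) holds, and start Algorithm 4.4 from any enclosure. Let $\rho_N$ be the radius of the last enclosure obtained within $N$ evaluations of $F$.*

*(i) Without further assumptions, $\limsup_N\rho_N^{1/N}\le2^{-1/16}$.*

*(ii) If at least one side is admissible, then $\rho_N^{1/N}\to0$.*

*(iii) If at least one side is of type $(p,\gamma)$, then*
$$\liminf_{N\to\infty}\big(\log(1/\rho_N)\big)^{1/N}\ge\begin{cases}\tau_2(\gamma)&\text{if $p$ is rational},\\ \tau_3(\gamma)&\text{for every real }p>0.\end{cases}$$

*Proof.* The finitely many evaluations in Step 1 do not affect these limits. Put $\ell_k=\log(1/r_k)$. A successful long run multiplies $\ell_k$ by $\lambda^s\ge(1+1/s)^s\ge2$. Hence every iteration at least halves the radius, and $\ell_k\ge k\log2$.

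Let $e_k$ be the number of evaluations in iteration $k$, and let $N_k=e_1+\dots+e_k$. Then $1\le e_k\le s+22$, so $N_k\ge k$ and $e_{k+1}=o(N_k)$. For $N_k\le N<N_{k+1}$ we have $\rho_N=r_{k+1}$.

Call an iteration *wasted* if it contains a failed run. There are at most $6s^2$ wasted iterations for each value of $s$. The wasted iterations among the first $k$ therefore use $O(k^{4/5})=o(N_k)$ evaluations. Summation gives the following fact.

(∗) If $u_k$ is nondecreasing, and $u_{k+1}-u_k\ge\chi e_k$ for all large $k$ for which iteration $k$ is not wasted, then $\liminf_k u_{k+1}/N_{k+1}\ge\chi$.

We apply this first with $u_k=\ell_k$. The ratio $(\ell_{k+1}-\ell_k)/e_k$ is at least

- $k\log2/(s+6)$, which tends to infinity, for a successful long run;
- $(\nu/7)\log2$ for a successful short run with parameter $\nu$;
- $(1/16)\log2$ for an iteration consisting only of halving.

This proves (i).

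For (ii), fix $\nu$. Since $r_k\to0$, Lemma 4.3(ii) shows that for all large $s$ the list $\mathcal L_s$ contains a short run with parameter $\nu$ that succeeds whenever it is tried. The pointer never passes this entry. So every late iteration that is not wasted is a successful long run, or a successful short run with parameter at least $\nu$. Thus (∗) applies with $\chi=(\nu/7)\log2$. Since $\nu$ is arbitrary, (ii) follows.

For (iii), take $n=3$ and $P=Q_1$, or, if $p$ is rational, $n=2$ and $P=P_p$. Fix $1<\lambda_1<\lambda_2<\tau_n(\gamma)$. For all large $s$, the list $\mathcal L_s$ contains a long run on the side in question with predictor $P$ and $\lambda\in[\lambda_1,\lambda_2]$. By Lemma 4.3(i) the pointer never passes it. So every late iteration that is not wasted is a successful long run with $\lambda\ge\lambda_1$, and satisfies
$$\log\ell_{k+1}-\log\ell_k\ge s\log\lambda_1\ge\frac{s}{s+6}\,e_k\log\lambda_1.$$
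Thus (∗) applies to $u_k=\log\ell_k$ with any $\chi<\log\lambda_1$. Letting $\lambda_1$ tend to $\tau_n(\gamma)$ completes the proof. □

**Corollary 4.6** *(i) Suppose that (A) or (B) holds, and that $F$ is semismooth at $x^*$ with at least one nonzero lateral derivative. Then Algorithm 4.4 converges R-superlinearly. If $F$ is strongly semismooth at $x^*$, its efficiency index is at least $(1+\sqrt5)/2$.*

*(ii) Suppose that, near the isolated zero $x^*$, the function $F$ is continuous and definable in $\mathbb R_{\rm an,exp}$. Then (B) holds on a small interval, and Algorithm 4.4, applied on this interval, converges R-superlinearly.*

*(iii) If in (ii) $F$ is instead definable in a polynomially bounded o-minimal expansion of the real field, the same holds, and the efficiency index is greater than one.*

*Proof.* Part (i) follows from (2.1), Lemma 2.2(i) and Theorem 4.5.

In an o-minimal expansion of the real field, the definable germs at $0+$ form a Hardy field. In (ii) and (iii) the positive function $f_\sigma$ tends to $0$, so $f_\sigma'>0$ near $0$. This gives (B) locally.

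By [8], $\mathbb R_{\rm an,exp}$ is o-minimal, and each of its definable functions of one variable is ultimately bounded by an iterate of the exponential. Applied to $u\mapsto1/f_\sigma(1/u)$, this gives the bound in Lemma 2.2(ii), and part (ii) follows.

By [12], in a polynomially bounded o-minimal expansion every nonzero definable germ is asymptotic to a constant multiple of a definable power function. Apply this to $f_\sigma$, obtaining $At^p$ with $p>0$, and then to $f_\sigma(t)/(At^p)-1$. The side is thus of type $(p,\gamma)$ for some $\gamma$, which proves (iii). □

Part (ii) includes the zeros at $0$ of the continuous extensions of $\exp(-1/x^2)$, $\exp(-\exp(1/|x|))$ and $1/\log\log(1/|x|)$.

## 5. Optimality of the efficiency indices

A *deterministic method* on $[-1,1]$ is any rule that, for each $N\ge0$, uses the values $F(x_1),\dots,F(x_N)$ to select an approximation $\xi_N$ and a next point $x_{N+1}\in[-1,1]$. Memory and auxiliary computations are unrestricted.

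**Theorem 5.1** *Let $p>0$, $0<\gamma\le1$ and $n\in\{2,3\}$. For every deterministic method there are a continuous, strictly increasing function $F$ on $[-1,1]$ with a zero $x^*\in[-1/2,1/2]$, and a constant $C$, such that*
$$|\xi_N-x^*|\ge\exp\big(-C\tau_n(\gamma)^N\big)\quad\text{for all }N.$$
*Each side $\sigma$ is of type $(p_\sigma,\gamma)$, where $p_\sigma=p$ if $n=2$, and $|p_\sigma-p|\le p/2$ if $n=3$.*

*For $\gamma=1$ and $(n,p)=(2,1)$, $F$ is strongly semismooth at $x^*$ with nonzero lateral derivatives. For $\gamma=1$ and $(n,p)=(3,4)$, it is strongly semismooth at $x^*$ with vanishing lateral derivatives.*

*Proof.* We move the zero slightly before each evaluation, while preserving all earlier values.

Let $\tau=\tau_n(\gamma)$. For a large constant $B$ and $k\ge-2$ put
$$L_k=B^2\tau^k-B(k+n+1+1/\gamma),\qquad\delta_k=e^{-L_k}.$$
For $k\ge1$ put
$$\varepsilon_k=\delta_k/\delta_{k-1},\qquad\eta_k=\varepsilon_k\,\delta_{k-n}^{-\gamma}\,L_{k-1}.$$
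Since $\tau^n=\tau^{n-1}+\gamma$, we have $L_k-L_{k-1}-\gamma L_{k-n}=\gamma B(k+1)$. We may therefore choose $B$ so that all $L_k\ge3$ and
$$\varepsilon_k\le\eta_k\le B^2\tau^ke^{-\gamma B(k+1)}\le2^{-k-11}.\tag{5.1}$$

We construct functions
$$F_k(x)=\sigma|x-z_k|^{p_{\sigma,k}}\exp g_{\sigma,k}(x),\qquad\sigma=\operatorname{sign}(x-z_k),$$
starting from $z_0=0$, $p_{\sigma,0}=p$ and $g_{\sigma,0}=0$. At step $k\ge1$, the values of $F_{k-1}$ at $x_1,\dots,x_{k-1}$ determine $\xi_{k-1}$ and $x_k$. At least one of the three numbers $z_{k-1}$, $z_{k-1}\pm2\delta_k$ is at distance at least $\delta_k$ from both of these points. Let $z_k$ be such a number.

By (5.1), $\sum_{l>k}2\delta_l\le\delta_k/4$. Whatever the later choices, $z_k$ therefore converges to a point $x^*$ with $|x^*-z_k|\le\delta_k/4$, and all $z_k$ and $x^*$ lie in $[-1/2,1/2]$. Each $x_i$ lies on the same side of all $z_l$, $l\ge i$, and of $x^*$. Moreover,
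$$|x_i-z_l|\ge\delta_i/2\quad(l\ge i),\qquad|\xi_N-x^*|\ge\delta_{N+1}/2.\tag{5.2}$$

We now choose the other parameters so that $F_k(x_i)=F_{k-1}(x_i)$ for $i<k$. Fix a side $\sigma$. Let $t_1<\dots<t_M\le2$ be the distinct distances from $z_{k-1}$ of the earlier points on this side. If $M=0$, we change nothing on this side. Among any $i$ distinct earlier points, one has index at most $k-i$. Hence (5.2) gives
$$t_i\ge\delta_{k-i}/2.\tag{5.3}$$

Put $\bar p=p_{\sigma,k-1}$ and $\Delta=\sigma(z_k-z_{k-1})$, so that $|\Delta|\le2\delta_k\le t_1/2$. Inductively $0<\bar p\le2p$. If $p_{\sigma,k}=\bar p+\zeta$, the earlier values are preserved provided that $g_{\sigma,k}-g_{\sigma,k-1}$ equals
$$h(t)=\bar p\log t-(\bar p+\zeta)\log(t-\Delta)$$
at the points $z_{k-1}+\sigma t$, $t=t_1,\dots,t_M$. Note that
$$h'(t)=-\frac{\bar p\Delta/t+\zeta}{t-\Delta}.$$

If $n=2$ or $M=1$, take $\zeta=0$. Otherwise determine $\zeta$ from the nondegenerate linear equation $h(t_1)=h(t_2)$. By Rolle's theorem, $\zeta=-\bar p\Delta/t_*$ for some $t_*\in(t_1,t_2)$. In either case,
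$$|\zeta|\le\bar p|\Delta|/t_1\le8p\varepsilon_k,\qquad|h'(t)|\le32p\varepsilon_k/t\quad(t\ge t_1).\tag{5.4}$$
By (5.1) the total change of the exponent is less than $p/2$, which justifies $0<\bar p\le2p$.

Let $H$ be the piecewise linear interpolant of $h$ at $t_1,\dots,t_M$, extended by constants outside $[t_1,t_M]$. Set
$$g_{\sigma,k}(x)=g_{\sigma,k-1}(x)+H(\sigma(x-z_{k-1})).$$
We have $h(t)=-\bar p\log(1-\Delta/t)-\zeta\log(t-\Delta)$ and $\delta_{k-1}/2\le t_i-\Delta\le2$. Therefore
$$\sup|H|\le16p\varepsilon_k+16p\varepsilon_kL_{k-1}\le32p\eta_k.\tag{5.5}$$

By the choice of $\zeta$, the slope of $H$ can be nonzero only on intervals $(t_{i-1},t_i)$ with $i\ge n$. On such an interval, (5.3), (5.4) and the inequality $\log u\le u-1$ give
$$|H'(t)|\le32p\varepsilon_k\frac{\log(t_i/t_{i-1})}{t_i-t_{i-1}}\le32p\varepsilon_k\frac{1+\log(t_i/t_{i-1})}{t_i}\le\frac{64p\varepsilon_kL_{k-1}}{t_i}\le128p\eta_kt^{\gamma-1}.$$
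In the last step we used $t_i^{-1}\le t_n^{-\gamma}t^{\gamma-1}$. The corresponding point $x=z_{k-1}+\sigma t$ satisfies $|x-x^*|\le t+\delta_{k-1}/4\le2t$. Thus, almost everywhere,
$$|g_{\sigma,k}'(x)-g_{\sigma,k-1}'(x)|\le256p\eta_k|x-x^*|^{\gamma-1}.\tag{5.6}$$

By (5.1) and (5.4)–(5.6), $p_{\sigma,k}$ converges to a number $p_\sigma$ as in the statement. Also $g_{\sigma,k}$ converges uniformly to an absolutely continuous function $g_\sigma$ with
$$|g_\sigma'(x)|\le\tfrac p8|x-x^*|^{\gamma-1}\quad\text{a.e.}$$
Define $F(x^*)=0$ and
$$F(x^*+\sigma t)=\sigma t^{p_\sigma}\exp g_\sigma(x^*+\sigma t).$$
Then $F(x_i)=\lim_kF_k(x_i)=F_i(x_i)$. So the method applied to $F$ produces exactly the points above, and (5.2) gives the lower bound.

Since $g_\sigma(x^*+\sigma t)=g_\sigma(x^*)+O(t^\gamma)$, each side is of type $(p_\sigma,\gamma)$. Almost everywhere,
$$F'=t^{p_\sigma-1}e^{g_\sigma}(p_\sigma+\sigma tg_\sigma'),\qquad|tg_\sigma'|\le pt^\gamma/8\le p/4<p_\sigma.$$
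Hence $F$ is strictly increasing. For $\gamma=1$ the same formula gives $F'=e^{g_\sigma(x^*)}+O(t)$ if $p_\sigma=1$, and $F'=O(t)$ if $p_\sigma\ge2$. The last two assertions follow from the criterion (2.1). □

Both bounds in Theorem 4.5(iii) are therefore best possible, even for functions that are of the stated type on both sides. The bound $\tau_2(\gamma)$ is optimal for each fixed rational $p$. The bound $\tau_3(\gamma)$ is optimal for the class in which $p$ ranges over all positive reals.

The last result shows that the nonzero lateral derivative in Corollary 4.6(i) cannot simply be omitted. It is an elementary analogue of the result of [19].

**Theorem 5.2** *For every deterministic method there is a strictly increasing function $F$ on $[-1,1]$, strongly semismooth at its zero $x^*$ and with vanishing lateral derivatives there, such that $|\xi_N-x^*|\ge7^{-N-1}$ for all $N$.*

*Proof.* Let $I_0=[-1,1]$ and $F(\pm1)=\pm1$. At step $k$, divide $I_{k-1}$ into seven equal closed intervals, each of length $2\cdot7^{-k}$. One of the second, fourth and sixth is at distance at least $7^{-k}$ from both $x_k$ and $\xi_{k-1}$. Call it $I_k$.

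Give $F$ the values $-49^{-k}$ and $49^{-k}$ at the left and right ends of $I_k$, and interpolate linearly on the two components of $I_{k-1}\setminus I_k$. This determines $F(x_k)$, so the construction can continue. Let $x^*$ be the common point of the $I_k$, and put $F(x^*)=0$. The error bound holds by the choice of $I_{N+1}$.

On $I_{k-1}\setminus I_k$ the slopes are positive and of size $O(7^{-k})$, while the distance to $x^*$ is at least $2\cdot7^{-k-1}$. Thus $F$ is strictly increasing and Lipschitz, and $F'(x)=O(|x-x^*|)$ almost everywhere. The criterion (2.1) completes the proof. □

## 6. Final remarks

For scalar semismooth equations with a sign change or a strictly unimodal residual, one nonzero lateral derivative suffices for R-superlinear convergence. With strong semismoothness it suffices for the optimal efficiency index $(1+\sqrt5)/2$. If both lateral derivatives vanish, some further assumption is necessary, and admissibility of one side is sufficient.

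The results of section four concern R-convergence of enclosures. We do not claim that the individual evaluation points converge Q-superlinearly. The list and its reset rule were chosen to make the proof short, and the asymptotic rate may set in late. We have not studied rounding errors.

The lower bounds apply to deterministic methods and to the stated classes. Additional smoothness permits larger indices, as in [2]. Systems of equations with degenerate zeros are not treated here.
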